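# Exactly Optimal Recalculation Schedules and the Price of an Unknown Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an algorithm trained on $t$ points has per-round regret at most $t^{-\varepsilon}$, and that it may be run only $n$ times in $T$ rounds. Austhof and Reyzin obtained cumulative regret $O(nT^{1/S})$, where $S=1+\varepsilon+\dots+\varepsilon^n$. We determine the minimax regret to within an additive $1$ for all $n$, $T$ and $0<\varepsilon\le1$. Up to that term it lies within a factor $e$ of $S(T^{1/S}-1)+1$, and we find its leading constant at every growth rate of the budget. We then remove the knowledge of $\varepsilon$. For $n\le\sqrt{\ln T}$, matching the optimal $n$-recalculation regret within a universal factor for all $\varepsilon$ at once takes $\ln\ln\ln T/\ln(1+1/n)\pm O(n)$ recalculations. All lower bounds cover adaptive and randomized strategies.

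**Keywords:** Recalculation schedules · Minimax regret · Limited adaptivity

## 1 Introduction

A learner that pays for each change of solution must decide when a change is worthwhile. The question arises in prediction with switching costs [3], batched bandits [5,7,9] and model retraining [10]. Austhof and Reyzin [1] isolated it in the following model.

Points $x_1,\dots,x_T$ arrive independently from a distribution $D$. A **recalculation** at round $t\ge1$ passes $x_1,\dots,x_t$ to a black box $\mathcal A$, whose solution is used from round $t+1$ until it is replaced. Per-round regrets lie in $[0,1]$, and the regret is $1$ until the first solution is available. The expected **per-round regret** of the solution computed at round $t$ satisfies
$$\mathcal R_t\le t^{-\varepsilon},\qquad 0<\varepsilon\le1. \tag{1}$$
A guarantee $At^{-\varepsilon}$ with $A\ge1$ multiplies our upper bounds by at most $A$, with the same schedules.

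A **strategy** knows $T$ and decides when to call $\mathcal A$. It may use random coins, the data so far, the solutions already returned, and even their true regrets. Let $\mathcal R_n^*(T)$ be the infimum, over strategies making at most $n$ calls, of the worst-case expected cumulative regret under (1). For $\varepsilon<1$, calling $\mathcal A$ in every round has worst-case regret $(1+o(1))T^{1-\varepsilon}/(1-\varepsilon)$.

Throughout, $n\ge1$ and
$$N=n+1,\quad L=\ln T,\quad S=\sum_{k=0}^n\varepsilon^k,\quad B=S(T^{1/S}-1),\quad \lambda=\frac{\varepsilon^NL}{S}.$$
Since $(1-\varepsilon)S=1-\varepsilon^N$, we have
$$T^{1/S}=T^{1-\varepsilon}e^{\lambda}. \tag{2}$$

The main theorem of [1] is $\mathcal R_n^*(T)=O(nT^{1/S})$, with a schedule that depends on $\varepsilon$. For $\varepsilon=1/2$ this exponent is familiar from batched bandits [5,9], and schedules with $O(\log\log T)$ changes appear in [3]. More recently, Sima et al. [10] showed for realizable data that $O(\log\log T)$ updates suffice when $\varepsilon<1$, and gave adaptive methods for an unknown exponent. Chen [4, Lemma E.2] obtained the bound $9\sqrt T$ with $\log_2\log T+O(1)$ phases when $\varepsilon=1/2$. For kernelized bandits, Ma, Chen and Scarlett [7] removed a $\log\log T$ factor from the regret and found the required number of batches up to a factor $1+o(1)$. For nonparametric bandits, Jiang and Ma [6] showed that an unknown exponent inflates the regret polynomially when the number of batches is held fixed.

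We improve the theorem of [1] in three ways, which to our knowledge are new.

- Theorem 1 gives $\mathcal R_n^*(T)$ to within an additive $1$ for every budget. In particular, the factor $n$ becomes $S$, which is at most $1/(1-\varepsilon)$, and the resulting bound has a matching lower bound.
- Theorem 2 gives the leading constant at every growth rate of $n$. This determines, up to an $o(1)$ term inside a ceiling, the number of recalculations needed for any prescribed multiple of the every-round regret.
- Theorem 3 achieves the optimal bound within a factor $7$ without knowing $\varepsilon$. It determines the budget required for this up to an additive $O(n)$.

## 2 Warm up

It is convenient to allow real times. A **schedule** $C$ with $n$ points is a sequence $1=t_0\le t_1\le\dots\le t_{n+1}=T$. Let $c(t)$ be the largest $t_i\le t$, and put
$$\operatorname{cost}_\varepsilon(C)=\int_1^Tc(t)^{-\varepsilon}\,dt=\sum_{i=0}^n(t_{i+1}-t_i)\,t_i^{-\varepsilon}.$$
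Let $V_n(T)$ be the least cost of a schedule with $n$ points. It is defined for every real $T\ge1$.

**Lemma 1.** *Under (1), recalculating at rounds $\lceil t_1\rceil,\dots,\lceil t_n\rceil$ gives expected cumulative regret at most $\operatorname{cost}_\varepsilon(C)+2$.*

*Proof.* Consider a round $s\ge3$. Since $\lceil c(s-1)\rceil\le s-1$, either $c(s-1)=1$ or the current solution was computed from at least $c(s-1)$ points. Its expected regret is therefore at most
$$c(s-1)^{-\varepsilon}\le\int_{s-2}^{s-1}c(t)^{-\varepsilon}\,dt.$$
Sum over $s$ and add $2$ for the first two rounds. □

**Proposition 1.** *If $\varepsilon=1/2$ and $T\ge2$, one recalculation achieves expected cumulative regret at most $3(T/2)^{2/3}+1$.*

*Proof.* The cost is at most $t_1-1+T/\sqrt{t_1}$. Take $t_1=(T/2)^{2/3}$ and apply Lemma 1. □

Here the second phase costs about twice as much as the first. The schedule of [1] equalizes the phases, which is the source of its factor $n$. In an optimal schedule the later phases carry most of the regret.

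## 3 Adaptive Recalculations

One might hope to do better by watching the data and the incurred regret. The next lemma rules this out, for all exponents simultaneously.

**Lemma 2.** *For every strategy making at most $m$ recalculations, there is a random schedule $C$ with $m$ points such that, for every $\varepsilon\in(0,1]$, the strategy's worst-case expected regret under (1) is at least $1+\mathbb E\operatorname{cost}_\varepsilon(C)$.*

*Proof.* Let $D$ be uniform on $[0,1)$. There are two solutions: a bad one with constant loss $1$ and a good one with constant loss $0$. Let $C$ consist of the rounds at which the strategy recalculates when every answer is bad, padded with copies of $T$. It depends only on the data and the strategy's coins.

For $\xi\in[0,1)$, put $U=(x_1+\xi)\bmod1$. Let $\mathcal A_\xi$ return the bad solution on $t$ points exactly when $U<t^{-\varepsilon}$. Every $\mathcal A_\xi$ satisfies (1). If $\xi$ is drawn uniformly, then $U$ is uniform and independent of the data and coins, and hence of $C$.

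Fix $s\ge2$ and suppose $U<c(s-1)^{-\varepsilon}$. By induction on the rounds, the actual run agrees with the all-bad run through round $s-1$, so round $s$ has regret $1$. Averaged over $\xi$, the expected cumulative regret is thus at least
$$1+\mathbb E\sum_{s=2}^Tc(s-1)^{-\varepsilon}=1+\mathbb E\operatorname{cost}_\varepsilon(C),$$
where the equality holds because $C$ has integer points. □

When $\varepsilon$ is known, essentially the same bound holds even for a learner that discards the black box and pays only for changing its solution.

**Proposition 2.** *For each $\varepsilon\in(0,1]$ there is a learning problem that admits an algorithm satisfying (1), and on which every learner changing its solution at most $n$ times has worst-case expected regret at least $V_n(T+1)$.*

*Proof.* Let $Z$ be a Gamma variable with shape $\varepsilon$ and scale $1$, and put $r(t)=\mathbb Ee^{-tZ}=(1+t)^{-\varepsilon}$. For an integer $M$, let $y_1,\dots,y_M$ be the quantiles of $e^{-Z}$ at levels $0,1/M,\dots,(M-1)/M$. Comparing a monotone integral with its left Riemann sum gives, with $0^0=1$,
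$$r(t)-\frac1M\le\frac1M\sum_jy_j^t\le r(t).$$

The distributions are indexed by $M$ and $\theta\in[0,1]^M$. A data point consists of a test pair $(I,\theta_I)$ with $I$ uniform, and a list containing each pair $(j,\theta_j)$ independently with probability $1-y_j$. A solution guesses a label for every index, and its loss is $1$ if it is wrong at $I$ and $0$ otherwise. Its regret is therefore its fraction of wrong guesses among the $M$ indices. Memorizing the lists gives $\mathcal R_t\le r(t)\le t^{-\varepsilon}$.

Now draw $\theta$ uniformly. Let $F_t$ be the fraction of indices absent from the first $t$ lists. Its variance is at most $1/M$, so $\delta=\max_{0\le t<T}|F_t-r(t)|$ satisfies $\mathbb E\delta\le2T/\sqrt M$. Given the learner's information, every unrevealed label is uniform and is guessed correctly with probability zero. Hence, almost surely, for every $t<T$ the solution held after $t$ points has regret at least $r(t)-\delta-T/M$.

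Let the changes occur after rounds $\sigma_1\le\dots\le\sigma_n$, padded with $T$, and put $\sigma_0=0$ and $\sigma_{n+1}=T$. The cumulative regret is at least
$$\sum_{i=0}^n(\sigma_{i+1}-\sigma_i)(1+\sigma_i)^{-\varepsilon}-T(\delta+T/M).$$
The sum is the cost of the schedule $(1+\sigma_i)$ with horizon $T+1$. Take expectations and let $M\to\infty$. □

## 4 Arbitrary Number of Recalculations

We now compute $V_n(T)$. Solving the first-order conditions of a power-law partition problem recursively is a classical method in inventory theory; see [2]. For $x\ge1$ define
$$g(x)=(1-\varepsilon+\varepsilon x)^{1/\varepsilon},\qquad h(x)=\ln\frac{x}{1-\varepsilon+\varepsilon x}.$$
The map $g$ is an increasing bijection of $[1,\infty)$. Bernoulli's inequality gives $g(x)\ge x$, strictly when $\varepsilon<1$ and $x>1$. The function $h$ is nondecreasing, with $h(1)=0$ and limit $\ln(1/\varepsilon)$. We write $g^k$ for the $k$-th iterate of $g$.

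**Lemma 3.** *Let $T>1$, let $\rho>1$ be the unique solution of $\prod_{k=0}^ng^k(\rho)=T$, and put $\rho_k=g^k(\rho)$. The unique optimal schedule has $t_{i+1}/t_i=\rho_{n-i}$ for $0\le i\le n$. For $\varepsilon<1$ its cost is*
$$V_n(T)=\frac{\rho^{\varepsilon}T^{1-\varepsilon}-\varepsilon\rho_n}{1-\varepsilon}-1, \tag{3}$$
*and for $\varepsilon=1$ it is $N(T^{1/N}-1)$. In both cases $V_n'(T)=t_n^{-\varepsilon}$.*

*Proof.* A minimizer exists by compactness. Its points are distinct, since a repeated point could be moved inside a nonempty phase to reduce the cost. The partial derivatives therefore vanish:
$$t_{i-1}^{-\varepsilon}-t_i^{-\varepsilon}=\varepsilon(t_{i+1}-t_i)\,t_i^{-1-\varepsilon},\qquad1\le i\le n. \tag{4}$$
Multiplying by $t_i^\varepsilon$ gives $t_i/t_{i-1}=g(t_{i+1}/t_i)$. The ratios multiply to $T$, and $\prod_kg^k(\rho)$ increases from $1$ to $\infty$ with positive derivative. This identifies the minimizer and shows that it depends smoothly on $T$. The chain rule and (4) then give $V_n'(T)=t_n^{-\varepsilon}$.

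Put $a_i=t_{i+1}t_i^{-\varepsilon}$, so that phase $i$ costs $d_i=a_i-t_i^{1-\varepsilon}$. Multiplying (4) by $t_i$ gives $a_{i-1}-t_i^{1-\varepsilon}=\varepsilon d_i$, that is, $a_i-a_{i-1}=(1-\varepsilon)d_i$. For $\varepsilon<1$ it follows that
$$V_n(T)=a_0-1+\frac{a_n-a_0}{1-\varepsilon}.$$
Substituting $a_0=t_1=\rho_n$ and $a_n=\rho^\varepsilon T^{1-\varepsilon}$ gives (3). For $\varepsilon=1$, all $N$ ratios equal $T^{1/N}$. □

To obtain a closed-form estimate, set
$$\mu_n=\frac1S\sum_{k=0}^nk\varepsilon^k,\qquad\kappa_n=\varepsilon^{-\mu_n}.$$

**Theorem 1.** *Let $0<\varepsilon\le1$, and let $n\ge1$ and $T\ge2$ be integers. With $V_n(T)$ as computed in Lemma 3,*
$$V_n(T)+1\le\mathcal R_n^*(T)\le V_n(T)+2.$$
*The upper bound is attained by a deterministic schedule. Moreover, $\kappa_n\le e$ and*
$$S(T^{1/S}-1)\le V_n(T)\le\kappa_n\,S(T^{1/S}-1).$$
*In particular, $B+1\le\mathcal R_n^*(T)\le eST^{1/S}$.*

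*Proof.* The first display follows from Lemmas 1 and 2.

For the second, keep the notation of Lemma 3. The recursion for the ratios gives
$$a_{i-1}=t_i^{1-\varepsilon}(1-\varepsilon+\varepsilon\rho_{n-i}),\qquad a_i=t_i^{1-\varepsilon}\rho_{n-i},$$
so $\ln(a_i/a_{i-1})=h(\rho_{n-i})$. Telescoping also gives $\sum_{k=0}^n\varepsilon^k\ln a_{n-k}=\ln T$. Combining these facts with (2),
$$\Delta:=\ln\frac{a_n}{T^{1/S}}=\varepsilon\ln\rho-\lambda=\sum_{k=1}^n\frac{\varepsilon^k}{S}\sum_{j=0}^{k-1}h(\rho_j). \tag{5}$$
Since $0\le h\le\ln(1/\varepsilon)$, we have $0\le\Delta\le\ln\kappa_n$. For every real $T>1$, Lemma 3 gives
$$V_n'(T)=a_n/T=e^{\Delta}\,T^{1/S-1}. \tag{6}$$
Integrating from $1$, where $V_n$ tends to $0$, proves the second display.

For $\varepsilon<1$, the number $\mu_n$ is the mean of a geometric variable conditioned to be at most $n$, so $\mu_n\le\varepsilon/(1-\varepsilon)$. Since $\ln(1/\varepsilon)\le(1-\varepsilon)/\varepsilon$, we get $\kappa_n\le e$. For $\varepsilon=1$ we have $\kappa_n=1$. The last assertion follows because $eS\ge2$. □

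The lower estimate on $V_n$ is an equality at $\varepsilon=1$. The factor $e$ cannot be lowered uniformly: Theorem 2(a) below shows that $\kappa_n$ is attained asymptotically, and $\kappa_n\to e$ if we let $n\to\infty$ and then $\varepsilon\to1$. Also, $V_n$ is increasing, so by Proposition 2 access to the inside of $\mathcal A$ saves at most $2$ in the worst case.

## 5 Schedules with a Budget Growing in T

In this section $\varepsilon\in(0,1)$ is fixed. For $T\ge3$ and $n=\lceil\log_{1/\varepsilon}\ln T\rceil$ we have $\lambda\le1$, so Theorem 1 gives regret at most $e^2T^{1-\varepsilon}/(1-\varepsilon)$.

Lemma 4 of [1] asserts that $O(\log\log T)$ recalculations cannot give regret $O(T^{1-\varepsilon})$, and is therefore incorrect as stated. For $\varepsilon=1/2$ this also follows from [4]. The last step of its proof needs $nT^{1-\varepsilon^n}=o(T)$, whereas $T^{\varepsilon^n}\le e$ for the budget above.

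To describe the transition exactly, we use the escape-rate function of $g$, a standard construction in dynamics [8].

**Lemma 4.** *The limit $G(x)=\lim_{k\to\infty}\varepsilon^k\ln g^k(x)$ exists for $x\ge1$, and*
$$G(x)=\ln x-\sum_{j\ge0}\varepsilon^jh(g^j(x)),\qquad G(g(x))=G(x)/\varepsilon. \tag{7}$$
*It is a continuous increasing bijection from $[1,\infty)$ onto $[0,\infty)$. As $y\downarrow0$,*
$$\log_{1/\varepsilon}\frac1{G(1+y)}\sim\frac{2}{(1-\varepsilon)y}.$$

*Proof.* Iterating $\varepsilon\ln g(x)=\ln x-h(x)$ gives the series, which converges uniformly because $h$ is bounded. Thus $G$ is continuous, $G(1)=0$, and $G(x)=\ln x-O(1)$. The functional equation follows from the definition.

For $x>1$ the iterates $g^k(x)$ tend to infinity, so $G(x)=\varepsilon^kG(g^k(x))>0$. The map $z\mapsto\ln g(e^z)$ is convex and increasing. Hence $z\mapsto G(e^z)$, a limit of positive multiples of its iterates, is convex. As it vanishes at $0$ and is positive afterwards, it is strictly increasing.

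Finally, $g(1+y)=1+y+\frac{1-\varepsilon}2y^2+O(y^3)$. One iteration therefore decreases $1/y$ by $\frac{1-\varepsilon}2+O(y)$. From any fixed $1+y_0>1$, boundedly many iterations reach $2$. Taking $y_0$ arbitrarily small shows that the first $k$ with $g^k(1+y)\ge2$ satisfies $k\sim2/((1-\varepsilon)y)$. That iterate lies in $[2,g(2)]$, so $G(1+y)=\Theta(\varepsilon^k)$. □

**Theorem 2.** *Fix $0<\varepsilon<1$, and let $T\to\infty$ with $n=n(T)\ge1$.*

*(a) If $\lambda\to\infty$, and in particular if $n$ is constant, then*
$$\mathcal R_n^*(T)\sim\kappa_n\,S\,T^{1/S}.$$

*(b) If $\lambda\to\lambda_0\in[0,\infty)$, then*
$$\mathcal R_n^*(T)\sim\bigl(G^{-1}(\lambda_0/\varepsilon)\bigr)^{\varepsilon}\,\frac{T^{1-\varepsilon}}{1-\varepsilon}.$$

*Proof.* By Theorem 1 it suffices to treat $V_n(T)$.

(a) By (5), $\varepsilon\ln\rho\ge\lambda\to\infty$. Since $\rho_j\ge\rho$ and $\mu_n$ is bounded,
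$$\Delta\ge\mu_nh(\rho)=\ln\kappa_n-o(1).$$
With the same $n$, this holds uniformly for all horizons in $[\sqrt T,T]$, where $\lambda$ is at least half as large. Integrating (6) over that range gives
$$V_n(T)\ge(1-o(1))\,\kappa_nS\bigl(T^{1/S}-T^{1/(2S)}\bigr).$$
Since $1/S\ge1-\varepsilon$, the subtracted term is negligible. Theorem 1 supplies the upper bound.

(b) Bounded $\lambda$ forces $n\to\infty$. The inner sum in (5) lies between $0$ and $k\ln(1/\varepsilon)$. Hence, uniformly in $\rho$,
$$\Delta=\sum_{k\ge1}(1-\varepsilon)\varepsilon^k\sum_{j<k}h(g^j(\rho))+o(1)=\sum_{j\ge0}\varepsilon^{j+1}h(g^j(\rho))+o(1).$$
By (5) and (7), $\varepsilon G(\rho)=\lambda+o(1)$, so $\rho\to G^{-1}(\lambda_0/\varepsilon)$.

In view of (3), it remains to show that $\rho_n=o(T^{1-\varepsilon})$. This is clear along any subsequence on which $\rho_n$ is bounded. Along a subsequence with $\rho_n\to\infty$, we have $\rho_{n-i}=g^{-i}(\rho_n)\to\infty$ for each fixed $i$. Therefore
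$$\ln(a_n/a_0)=\sum_{i=1}^nh(\rho_{n-i})\to\infty,$$
and $\rho_n=a_0=o(a_n)=o(T^{1-\varepsilon})$. □

Every sequence of budgets has a subsequence falling under (a) or (b).

**Corollary 1.** *Fix $0<\varepsilon<1$ and $Q>1$. As $T\to\infty$, the least $n$ with $\mathcal R_n^*(T)\le QT^{1-\varepsilon}/(1-\varepsilon)$ is*
$$\bigl\lceil\log_{1/\varepsilon}\ln T+\gamma(Q)+o(1)\bigr\rceil,\qquad\gamma(Q)=\log_{1/\varepsilon}\frac{1-\varepsilon}{G(Q^{1/\varepsilon})}.$$
*Moreover, $\gamma(1+\eta)\sim\dfrac{2\varepsilon}{(1-\varepsilon)\eta}$ as $\eta\downarrow0$.*

*Proof.* Write $n=\log_{1/\varepsilon}\ln T+z$. For bounded $z$ we have $\lambda/\varepsilon=(1-\varepsilon)\varepsilon^z+o(1)$. By Theorem 2(b), applied along subsequences, the ratio of $\mathcal R_n^*(T)$ to $T^{1-\varepsilon}/(1-\varepsilon)$ is
$$\bigl(G^{-1}((1-\varepsilon)\varepsilon^z)\bigr)^\varepsilon+o(1),$$
uniformly for bounded $z$. The main term is strictly decreasing in $z$ and equals $Q$ at $z=\gamma(Q)$. Since $\mathcal R_n^*(T)$ is nonincreasing in $n$, the first claim follows. The second is Lemma 4 with $y=(1+\eta)^{1/\varepsilon}-1\sim\eta/\varepsilon$. □

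## 6 Schedules for an Unknown Exponent

All the schedules so far depend on $\varepsilon$. Suppose now that we know only that $\varepsilon\ge\varepsilon_0$, where $0\le\varepsilon_0\le1$. The case $\varepsilon_0=0$ means that nothing is known.

As in Jiang and Ma [6], we compare a single strategy with the optimum tuned to each exponent, and each step of our schedule is limited by the exponent that is most demanding at that step. They ask how much the regret grows under the same budget. We ask how large a budget keeps it within a constant factor. Define
$$W=\min\{\ln\ln T,\ 1+n\ln(1/\varepsilon_0)\},\qquad m_0=\frac{\ln W}{\ln(1+1/n)},$$
with $\ln(1/0)=\infty$. The quantities $\mathcal R_n^*(T)$, $S$, $B$ and $\lambda$ continue to refer to the true exponent.

**Theorem 3.** *Let $n\ge1$, $T\ge16$ and $0\le\varepsilon_0\le1$.*

*(a) There is a deterministic schedule, depending only on $n$, $T$ and $\varepsilon_0$, with at most $m_0+15n$ recalculations, whose expected regret is at most $7\,\mathcal R_n^*(T)$ for every $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon_0$.*

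*(b) For every $K\ge1$ there is a $T_0(K)$ such that the following holds when $T\ge T_0(K)$ and $n\le\sqrt{\ln T}$. Any single strategy whose worst-case expected regret is at most $K\,\mathcal R_n^*(T)$ for all such $\varepsilon$ needs a budget of at least $m_0-14n$ recalculations.*

*Proof of (a).* We use the variable $u=\ln(T/t)\in[0,L]$. Put
$$\Lambda=\tfrac43L,\qquad b_0=\varepsilon_0^N\Lambda,\qquad u_i=\Lambda\,(3/4)^{(1+1/n)^i}\quad(i\ge0).$$
Then $u_0=L$, the $u_i$ decrease to $0$, and $u_i=\Lambda^{1/N}u_{i+1}^{n/N}$. Mark $L$, together with those of the following values that lie in $(0,L)$:

1. every $u_i$ with $i\ge1$ and $u_i>\max\{4N,b_0\}$;
2. the integers $1,\dots,4N$;
3. the numbers $jb_0/(2N)$ for $1\le j\le2N$.

The schedule $C$ has a point at $Te^{-u}$ for each mark $u<L$.

A mark of the first kind satisfies
$$(1+1/n)^i\ln(4/3)<\min\{\ln L,\ N\ln(1/\varepsilon_0)\}\le2W,$$
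so $(1+1/n)^i<8W$. Since $\ln(1+1/n)\ge(\ln2)/n$, there are at most $m_0+3n$ such marks. The other two kinds contribute at most $6N\le12n$.

Now fix $\varepsilon\ge\varepsilon_0$, and let $u^+$ be the smallest mark that is at least $u$. Then
$$\operatorname{cost}_\varepsilon(C)=T^{1-\varepsilon}\int_0^Le^{\varepsilon u^+-u}\,du. \tag{8}$$
For $u\le\min\{4N,L\}$ we have $u^+\le u+1$, that is, $c(t)\ge t/e$. This range therefore costs at most
$$e\int_1^Tt^{-\varepsilon}\,dt\le e\int_1^Tt^{1/S-1}\,dt=eB.$$
If $L\le4N$, this is the whole cost.

Suppose $L>4N$, and consider $4N<u\le L$. Put $b=\varepsilon^N\Lambda=\frac43S\lambda$, so that $b\ge b_0$. If $u\le b_0$, the marks of the third kind give $\varepsilon u^+-u\le b/(2N)$. If $u>b_0$, then $u_{i+1}<u\le u_i$ for some marked $u_i$, and so
$$\varepsilon u^+-u\le\psi(u):=b^{1/N}u^{n/N}-u.$$
The maximum of $\psi$ is attained at $u=b(n/N)^N$ and equals $(b/N)(n/N)^n\le b/(2N)$. In both cases the exponent in (8) is at most $b/(2N)\le2\lambda/3$, because $S\le N$. The part of the integral with $4N<u\le b$ is thus at most $be^{2\lambda/3}$.

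For $u>\max\{b,4N\}$, put $z=\ln(u/b)$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$,
$$\psi(u)=-u(1-e^{-z/N})\le-\min\{u/2,\ 2z\}.$$
Hence $e^{\psi(u)}\le e^{-u/2}+(b/u)^2$, and this part of the integral is at most $1+b$. Since $\lambda e^{-\lambda/3}\le3/e$,
$$\int_{4N}^Le^{\varepsilon u^+-u}\,du\le1+\tfrac83S\lambda e^{2\lambda/3}\le1+\tfrac8eSe^\lambda\le4Se^\lambda.$$
By (2), this range costs at most $4ST^{1/S}$. That is at most $4.1B$, because $L>4N\ge4S$ implies $T^{1/S}>e^4$.

Altogether $\operatorname{cost}_\varepsilon(C)\le(e+4.1)B\le7B$. By Lemma 1 and Theorem 1, the regret is at most $7B+2\le7\,\mathcal R_n^*(T)$. □

*Proof of (b).* We construct disjoint time intervals, each of which must contain a recalculation on account of its own exponent. Comparison with fixed reference intervals is also used in the batched bandit lower bounds of [5].

If $W<16$ then $m_0\le4n$ and there is nothing to prove, so assume $W\ge16$. Define $w_0=4$ and
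$$w_{j+1}=w_j+\frac{w_j+\ln(8w_j)+1}{n},\qquad\varepsilon_j=\exp\Bigl(-\frac{w_j+\ln(8w_j)}{n}\Bigr).$$
Put $v_j=Le^{-w_j}$ and $\tau_j=Te^{-v_j}$, so that $2\le\tau_0<\tau_1<\dots<T$. Let $J$ be the largest index with $w_J\le W/4$.

We first count the intervals. We have $w_j\ge4(1+1/n)^j\ge4\cdot2^{j/n}$, and therefore
$$\sum_{j\ge0}\frac3{n\sqrt{w_j}}\le\frac3{2n(1-2^{-1/(2n)})}\le\frac3{2(1-2^{-1/2})}<6.$$
Also $\ln(8w)+1\le3\sqrt w$ for $w\ge4$, so
$$w_{j+1}\le w_j(1+1/n)\exp\bigl(3/(n\sqrt{w_j})\bigr).$$
It follows that $W/4<w_{J+1}\le4e^6(1+1/n)^{J+1}$. Since $(6+\ln16)/\ln2<13$,
$$J\ge m_0-13n-1\ge m_0-14n.$$
Each step increases $w_j$ by at least $4/n$, so we also have $J\le n\ln L$.

Next fix $j<J$, and write $S_j,\lambda_j$ for the values of $S,\lambda$ at $\varepsilon_j$. Since $\ln(8w)\le w$ for $w\ge4$,
$$1-\varepsilon_j\le\ln\frac1{\varepsilon_j}\le\frac{2w_j}n\le\frac{W-1}n\le\ln\frac1{\varepsilon_0}.$$
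In particular $\varepsilon_j\ge\varepsilon_0$. The definitions give $\varepsilon_j^nL=v_j/(8w_j)$, $\varepsilon_j^N\le1/2$ and $v_{j+1}=e^{-1/n}\varepsilon_jv_j$. Hence
$$\lambda_j=\frac{(1-\varepsilon_j)\,\varepsilon_j^NL}{1-\varepsilon_j^N}\le2\cdot\frac{2w_j}n\cdot\frac{\varepsilon_jv_j}{8w_j}=\frac{\varepsilon_jv_j}{2n}.$$
Now use $1-e^{-1/n}\ge(1-e^{-1})/n$, together with $v_{j+1}\ge Le^{-W/4}\ge L^{3/4}$ and $n\le\sqrt L$. This gives
$$\varepsilon_jv_j-v_{j+1}-\lambda_j\ge\varepsilon_jv_j\Bigl(1-e^{-1/n}-\frac1{2n}\Bigr)\ge\frac{v_{j+1}}{8n}\ge\frac{L^{1/4}}8. \tag{9}$$

Let the strategy have budget $m$, and let $C$ be its random schedule from Lemma 2. The same $C$ serves for every $j$. If $C$ has no point in $(\tau_j,\tau_{j+1})$, then $c(t)\le\tau_j$ for all $t<\tau_{j+1}$. In that case (2) and (9) give
$$\operatorname{cost}_{\varepsilon_j}(C)\ge(\tau_{j+1}-1)\,\tau_j^{-\varepsilon_j}\ge\tfrac12T^{1-\varepsilon_j}e^{\varepsilon_jv_j-v_{j+1}}\ge\tfrac12T^{1/S_j}e^{L^{1/4}/8}.$$
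On the other hand, Lemma 2, the hypothesis and Theorem 1 give $\mathbb E\operatorname{cost}_{\varepsilon_j}(C)\le eKNT^{1/S_j}$. By Markov's inequality, $C$ misses this interval with probability at most $2eKNe^{-L^{1/4}/8}$.

The expected number of missed intervals is therefore at most
$$2eKNJ\,e^{-L^{1/4}/8}\le4eKL\ln L\cdot e^{-L^{1/4}/8},$$
which is less than $1$ for $T\ge T_0(K)$. Some realization of $C$ then meets all $J$ disjoint intervals, so $m\ge J\ge m_0-14n$. □

For $\varepsilon_0=0$, Theorem 3 gives the budget $\ln\ln\ln T/\ln(1+1/n)\pm O(n)$ stated in the abstract. For the range $1/2\le\varepsilon\le1$ and $n\le\ln\ln T$, it gives $n\ln n\pm O(n)$, with no dependence on $T$. Part (b) requires $K$ to be uniform in $\varepsilon$, and it uses the fact that (1) is only an upper bound on an expectation. It does not preclude cheaper adaptation under stronger assumptions on the learning curve.
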